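\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage,enumitem,float,algorithm,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{lemma}[assumption]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[assumption]{Example}
\newtheorem{remark}[assumption]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Prob}{\mathscr P}
\newcommand{\Mart}{\mathscr M}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\MCov}{\operatorname{MCov}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
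\newcommand{\interior}{\operatorname{int}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\cs}{\operatorname{cs}}
\newcommand{\eto}{\xrightarrow{\,e\,}}
\newcommand{\wto}{\rightharpoonup}

\title{When Is Martingale Transport Local in Time?\\
Convergence and Failure of Parallel Odd--Even Calibration via $q_x$-Bass Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the calibration of a martingale through a chain of weak transport problems, and ask whether a chain that cannot be improved at any single date is globally optimal. The marginals are square-integrable, and the reference martingale kernels are Wasserstein-Lipschitz, absolutely continuous and fully supported. We prove that the answer is positive in three cases: when the terminal marginal is free, in dimension one, and in any dimension for irreducible endpoint marginals satisfying a tail condition. Prices enter through Lipschitz penalties, which are exact under an interiority condition. In these cases, the parallel odd--even procedure proposed by Marini converges to the unique optimizer from every starting chain. The tail condition cannot be dropped: we construct a planar martingale with irreducible endpoints that is a stretched Brownian motion on every proper closed subinterval of $[0,1]$, but not on $[0,1]$.
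\end{abstract}

\section{Introduction}

A calibrated pricing model must be selected over a whole time horizon, whereas the fastest calibration tools act between two dates. It is therefore natural to ask whether optimizing over short time intervals is enough to find the optimal model.

In calibration by optimal transport, the selected model is the one whose volatility is closest to that of a reference \cite{GLW}. For a Brownian reference and prescribed endpoint marginals, this is the martingale Benamou--Brenier problem \cite{BBHK}. Its optimizer, called stretched Brownian motion, is described by Bass martingales \cite{BBST,ST} and can be computed by a fixed-point iteration \cite{CHL,AMP,HJLOP}. The construction extends to other reference laws \cite{Ts} and to state-dependent reference kernels \cite{Ma1}. The latter give rise to the $q_x$-Bass martingales, which are associated with the weak transport problem
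\begin{equation}\label{eq:WT}
WT(\rho,\zeta):=\inf_{\pi\in\Mart(\rho,\zeta)}\frac12\int \Wcal_2^2(\pi_x,q_x)\,\rho(dx).
\end{equation}

Marini \cite{Ma2} showed that the continuous-time problem with a local volatility reference is approximated by a chain of such problems. This leads to the minimization of
\begin{equation}\label{eq:F}
F(\eta):=\sum_{i=1}^n WT_i(\eta_{i-1},\eta_i)+\sum_{i=1}^n\Phi_i(\eta_i)
\end{equation}
over marginals $\mu=\eta_0\preceq_c\dots\preceq_c\eta_n$. Here $WT_i$ uses the reference kernel of the $i$-th time step, $\Phi_i$ penalizes pricing errors, and $\eta_n$ is either free or equal to a given $\nu$. Once the odd marginals are fixed, the even ones can be optimized independently of each other, and conversely. Alternating these two steps gives a procedure that is parallel in time. It is proposed in \cite[Remark~4.9]{Ma2}, where its convergence to a global optimizer is left open.

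Convexity of $F$ does not settle the question. The convex order couples neighbouring marginals, whereas the usual theory of block coordinate descent requires constraints that separate across the blocks \cite{Tseng}. Moreover, martingale transport is unstable in dimension $d\geq2$ \cite{BrJu}, so that blockwise optimality cannot simply be passed to the limit. The corresponding statement for the classical Benamou--Brenier problem, where the procedure is Birkhoff's curve shortening, is in fact false. Two equal masses located at $\pm(2t-1,\frac12)$ move optimally on every time interval of length $\frac12$, but not on $[0,1]$.

In the present paper, we show that martingale transport with fully supported reference kernels (Assumption~\ref{ass:q}) is local in time in each of the following cases:
\begin{enumerate}[label=(\Roman*),nosep]
\item the terminal marginal is free;
\item the terminal marginal is prescribed and $d=1$;
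\item the terminal marginal is prescribed, and $(\mu,\nu)$ is irreducible and satisfies the tail condition \eqref{eq:tail}.
\end{enumerate}
The tail condition holds if $\mu$ is compactly supported in the interior of the convex support of $\nu$. It also holds for two marginals of a non-degenerate multi-asset Bachelier or Black--Scholes model. Our main result, Theorem~\ref{thm:main}, states that in these cases $F$ has a unique minimizer, and that chains of bounded cost which are asymptotically optimal at each single date converge to it. The prescribed marginals may vary along the sequence. In cases (I) and (III), the theorem also shows that the optimal transitions are $q_x$-Bass martingales, a property that is assumed in \cite[Theorem~3.3]{Ma2}.

Section~\ref{sec:kernels} associates a convex potential with every transition law, and Section~\ref{sec:main} proves the main result. Each time step belongs to two overlapping two-step problems and thus receives two approximate dual potentials. We show that they agree in the limit up to an affine function, which lets us join them. The main difficulty is to exclude that the potentials blow up. We do so by showing that the convex support of the limiting transition laws is constant in time.

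In Section~\ref{sec:numerics}, we deduce that in cases (I)--(III) the odd--even procedure converges from every starting chain, also with inexact updates. To our knowledge, this is new even for a Brownian reference in dimension one. We do not obtain an explicit rate. Finally, Section~\ref{sec:extensions} returns to continuous time. It shows that, in the plane, a martingale can be a stretched Brownian motion on every proper closed subinterval without being one on the whole interval (Theorem~\ref{thm:counter}). Hence irreducibility alone does not suffice in (III).

Several ingredients come from earlier work. Compactness of dual potentials modulo affine functions is central to \cite{BBST,ST}. There the irreducible pair is the one being transported, while we only assume irreducibility of the endpoints of the chain. Our exchange argument is a form of the monotonicity principle for weak transport and of its stability \cite{BBHK,BBP,BP}. Non-integrable potentials are treated as in \cite{BNT} when $d=1$, and by a truncation in the spirit of \cite{Simons} in case (III). For related work, we refer to \cite{MW} on continuity of martingale transport in higher dimensions, to \cite{BHP} on the gap between the Bass form and optimality, and to \cite{BS} on decompositions of entropic transport in space.

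\paragraph{Notation.}
We write $\Prob_2$ for the probability measures on $\RR^d$ with finite second moment. For $p\in\Prob_2$, we denote by $\bar p$ its mean, by $m_2(p)$ its second moment, and by $\cs(p)$ the closed convex hull of its support. The symbols $\Wcal_r$, $\preceq_c$ and $\Mart(\rho,\zeta)$ stand for the Wasserstein distance, the convex order and the set of martingale couplings. We let $\MCov(p,q)$ be the maximum of $\EE[X\cdot Z]$ over $X\sim p$ and $Z\sim q$. We write $p_k\wto p$ for weak convergence with bounded second moments, which implies convergence in $\Wcal_1$. A pair $\mu\preceq_c\nu$ is \emph{irreducible} if, whenever $\mu(A)\nu(B)>0$, some $\pi\in\Mart(\mu,\nu)$ charges $A\times B$.

The convex conjugate of $g$ is $g^*$, and $g\simeq g'$ means that $g=g'+\ell$ for an affine function $\ell$. Epi-convergence $g_k\eto g$ means that $\liminf g_k(x_k)\geq g(x)$ whenever $x_k\to x$, and that every $x$ has a \emph{recovery sequence} $x_k\to x$ with $g_k(x_k)\to g(x)$. The letter $C$ denotes a constant that may change from line to line.

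\section{$q_x$-Bass kernels and their potentials}\label{sec:kernels}

In this section we fix one reference kernel $(q_x)_{x\in\RR^d}$. All reference kernels in the paper are subject to the following conditions.

\begin{assumption}[Reference kernels]\label{ass:q}
Each $q_x\in\Prob_2$ has mean $x$, is absolutely continuous and has support $\RR^d$. Moreover, $\Wcal_2(q_x,q_y)\leq L|x-y|$ for some $L$ and all $x,y$.
\end{assumption}

These conditions hold for the transition kernels of a driftless, uniformly elliptic diffusion on $\RR^d$ with a Lipschitz coefficient of linear growth, by \cite[Proposition~2.4]{Ma2} and the support theorem. Following \cite{Ma1}, a martingale coupling $\pi$ is a \emph{$q_x$-Bass martingale} if there are a convex function $v$ and a Borel map $a$ such that, for almost every $x$, we have $v(a(x)+\cdot)\in L^1(q_x)$ and $\pi_x=\nabla v(a(x)+\cdot)_\#q_x$.

We use the following standard facts on convex functions \cite[Theorems~7.6, 7.17 and~11.34]{RW}. Every sequence has an epi-convergent subsequence. If the limit is proper, the convergence is locally uniform on the interior of its domain. If finite convex functions converge locally uniformly, their conjugates epi-converge. We also use two elementary observations, the first of which follows from Skorokhod's representation and Fatou's lemma.
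\begin{enumerate}[label=(E\arabic*),nosep]
\item\label{E1} If $g_k\eto g$, $g_k\geq-C(1+|\cdot|)$ and $p_k\wto p$, then $\liminf\int g_k\,dp_k\geq\int g\,dp$.
\item\label{E2} Affine functions that are uniformly bounded above near $x$, and uniformly bounded below at points $x_k\to x$, have bounded coefficients.
\end{enumerate}

Let $\mathring q_x$ be the centred translate of $q_x$, and set
\[
H(p):=\tfrac12\big(m_2(p)-|\bar p|^2-\Wcal_2^2(p,q_{\bar p})\big)=\MCov(p,\mathring q_{\bar p})-\tfrac12m_2(\mathring q_{\bar p}),\qquad p\in\Prob_2 .
\]
Then $|H(p)|\leq C(1+m_2(p))$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:MCov}
|\MCov(p,\alpha)-\MCov(p,\alpha')|\leq m_2(p)^{1/2}\,\Wcal_2(\alpha,\alpha').
\end{equation}
Since $\MCov(\cdot,\alpha')$ is $\Wcal_1$-Lipschitz for compactly supported $\alpha'$, it follows that $H(p_k)\to H(p)$ whenever $p_k\wto p$.

For a lower semicontinuous (l.s.c.) function $\psi$ with an affine minorant, define
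\begin{equation}\label{eq:S}
S\psi(x):=\inf\Big\{\int\psi\,dp-H(p):\ p\in\Prob_2,\ \bar p=x\Big\}.
\end{equation}
The operator $S$ commutes with the addition of affine functions. The choice $p=\delta_x$ gives
\begin{equation}\label{eq:stay}
S\psi\leq\psi+C(1+|\cdot|^2).
\end{equation}

\begin{lemma}[The potential of a law]\label{lem:potential}
For every $p\in\Prob_2$ there is a unique convex $v_p:\RR^d\to\RR$ with $v_p(0)=0$ and $(\nabla v_p)_\#q_{\bar p}=p$. Its conjugate $\psi_p:=v_p^*$ satisfies $\overline{\dom\psi_p}=\cs(p)$ and $\bar p\in\ri\dom\psi_p$. If $\psi\simeq\psi_p$, then $S\psi(\bar p)$ is finite and $p$ is the only minimizer in \eqref{eq:S} for $x=\bar p$.
\end{lemma}

\begin{proof}
Brenier's theorem \cite{Brenier} gives $v_p$, with a gradient that is unique $q_{\bar p}$-almost everywhere. As $q_{\bar p}$ has full support, $v_p$ is finite and its gradient is determined on a dense set. This determines $v_p$ up to a constant. The gradient belongs to $\cs(p)$ on a dense set, so the range of $\partial v_p$ is contained in $\cs(p)$. This range carries $p$ and lies between $\ri\dom\psi_p$ and $\dom\psi_p$. Hence $\overline{\dom\psi_p}=\cs(p)$, and the mean of $p$ always lies in the relative interior of this set.

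Since $v_p(z)\leq z\cdot\nabla v_p(z)$, we have $v_p\in L^1(q_{\bar p})$. If $p'$ has mean $\bar p$, Fenchel's inequality along an optimal coupling gives $\int\psi_p\,dp'-\MCov(p',q_{\bar p})\geq-\int v_p\,dq_{\bar p}$, with equality exactly when $p'=p$. This proves the last claim.
\end{proof}

Our dual variables belong to $\Ucal:=\{\frac12|\cdot|^2+u:\ u\text{ Lipschitz}\}$. The \emph{slack} of $U\in\Ucal$ at $p$ is
\[
e(U,p):=\int U\,dp-H(p)-SU(\bar p)\geq0 .
\]
The next lemma is a form of the duality of \cite{Ma1}. Its proof is given in the appendix.

\begin{lemma}\label{lem:slack}
Let $U\in\Ucal$. Then $SU=S(U^{**})\in\Ucal$. There are affine functions $\ell=\ell_{U,x}\leq U$, Borel in $x$ and with $(U-\ell)^*(0)=0$, such that for every $p\in\Prob_2$ with mean $x$,
\begin{equation}\label{eq:slack}
e(U,p)=\EE\big[(U-\ell)(X)+(U-\ell)^*(Z)-X\cdot Z\big],\qquad Z\sim q_x,\quad X=\nabla v_p(Z).
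\end{equation}
The law of $\nabla(U-\ell)^*(Z)$ has mean $x$, zero slack, and second moment at most $C_U(1+|x|^2)$.
\end{lemma}

The random variable in \eqref{eq:slack} is nonnegative, and we call it the \emph{pathwise slack}. We now show that asymptotically optimal potentials, once corrected by $\ell$, converge to a limit that depends only on the limiting law.

\begin{lemma}[Stability of potentials]\label{lem:stability}
Let $p_k\wto p$ and $U_k\in\Ucal$ satisfy $e(U_k,p_k)\to0$, and set $\ell_k:=\ell_{U_k,\bar p_k}$. Then $(U_k-\ell_k)^*\to v_p$ locally uniformly, and $U_k^{**}-\ell_k\eto\psi_p$.
\end{lemma}

\begin{proof}
Set $v_k:=(U_k-\ell_k)^*$. Along a subsequence, the optimal couplings of $p_k$ and $q_{\bar p_k}$ converge to a coupling $\gamma$ of $p$ and $q_{\bar p}$. The pathwise slack tends to zero in probability. Hence, for every $(y,z)$ in the support of $\gamma$, there are $(y_k,z_k)\to(y,z)$ and $\varepsilon_k\to0$ such that
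\begin{equation}\label{eq:subgrad}
v_k(z')\geq v_k(z_k)+y_k\cdot(z'-z_k)-\varepsilon_k\qquad\text{for all }z'\in\RR^d .
\end{equation}
The points $z$ arising in this way are dense. Choose finitely many of them whose convex hull contains a given closed ball around the origin in its interior. By \eqref{eq:subgrad}, the values of $v_k$ at the corresponding points $z_k$ differ by bounded amounts. Convexity and \eqref{eq:subgrad} then bound the oscillation of $v_k$ on the ball.

Since $v_k(0)=0$, a further subsequence converges locally uniformly to a convex function $v$. By \eqref{eq:subgrad}, we have $y\in\partial v(z)$ on the support of $\gamma$, so that $v=v_p$. The limit does not depend on the subsequence. The second claim follows by conjugation.
\end{proof}

The last lemma of this section states that two laws which cannot profitably exchange mass have the same potential.

\begin{lemma}[Exchange of mass]\label{lem:exchange}
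Let $p,p'\in\Prob_2$ and $\Lambda\geq0$. Suppose that
\[
H(r)+H(r')\leq H(p)+H(p')+\Lambda|\bar r-\bar p|
\]
for all probability measures $r,r'$ with $r+r'=p+p'$. Then $\psi_p\simeq\psi_{p'}$, and in particular $\cs(p)=\cs(p')$.
\end{lemma}

\begin{proof}
Let $\alpha:=\mathring q_{\bar p}$ and $\alpha':=\mathring q_{\bar p'}$, and consider the concave function
\[
M(r):=\MCov(r,\alpha)+\MCov(p+p'-r,\alpha').
\]
The competitors have bounded second moments and satisfy $\bar r'-\bar p'=\bar p-\bar r$. By \eqref{eq:MCov} and Assumption~\ref{ass:q}, we obtain $M(r)-M(p)\leq\Lambda'|\bar r-\bar p|$ for some $\Lambda'$. Separate the convex set $\{(\bar r-\bar p,t):t\leq M(r)-M(p)\}$ from the open cone $\{(y,t):t>\Lambda'|y|\}$. This yields $a\in\RR^d$ such that $r=p$ maximizes
\[
M(r)+a\cdot\bar r=\MCov(r,\alpha_a)+\MCov(p+p'-r,\alpha'),
\]
where $\alpha_a$ is the translate of $\alpha$ by $a$.

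Every coupling of $(p+p')/2$ and $(\alpha_a+\alpha')/2$ splits along the two components of the second measure. Therefore, the average of the optimal couplings of $(p,\alpha_a)$ and $(p',\alpha')$ is optimal for these two mixtures. By Brenier's theorem, it is induced by a single convex function $v$. Thus $v_p$ and $v_{p'}$ are translates of $v$ up to constants, and the claim follows by conjugation.
\end{proof}

\section{From local to global optimality}\label{sec:main}

Fix $n\geq2$ and kernels $q^1,\dots,q^n$ satisfying Assumption~\ref{ass:q}, and let $WT_i$, $H_i$, $S_i$ and $e_i$ be the corresponding objects. The penalties in \eqref{eq:F} are of the form
\begin{equation}\label{eq:Phi}
\Phi_i(\zeta)=\max_{f\in\Gcal_i}\int f\,d\zeta ,
\end{equation}
where $\Gcal_i$ is a nonempty convex set of uniformly Lipschitz functions that is compact for locally uniform convergence. Examples are $\Phi_i=0$, a norm of the pricing errors of finitely many Lipschitz payoffs, the distance of such prices from bid--ask intervals, and a multiple of $\Wcal_1(\cdot,\nu_i)$ for a target law $\nu_i$.

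A \emph{chain} is a sequence $\eta_0\preceq_c\dots\preceq_c\eta_n$ in $\Prob_2$. It is \emph{admissible} if $\eta_0=\mu$ and, when the terminal marginal is prescribed, $\eta_n=\nu$. In the latter case we assume $\mu\preceq_c\nu$ and $\Gcal_n=\{0\}$. The dates at which the marginal is not prescribed are called \emph{free}. A prescribed intermediate marginal would split the problem into two problems of the same form.

The \emph{martingale of a chain} is the Markov martingale obtained by gluing the optimal couplings of consecutive marginals. These exist and are unique by Lemma~\ref{lem:WT}. That lemma also shows that, for $m_2(\eta_0)$ bounded, $F$ is bounded below, and that a bound on $F(\eta)$ bounds all second moments of $\eta$.

\begin{definition}[Local gaps]
For a chain $\eta$ and a free date $i$, set
\[
\delta_i(\eta):=F(\eta)-\inf\{F(\eta'):\ \eta'\text{ is a chain with }\eta'_j=\eta_j\text{ for }j\neq i\}.
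\]
We denote by $\delta(\eta)$ the sum of $\delta_i(\eta)$ over the free dates.
\end{definition}

\begin{definition}[Tail condition]
The pair $(\mu,\nu)$ satisfies the \emph{tail condition} if there are $\kappa\in[0,1)$ and a nonempty compact set $K_0\subset\interior\cs(\nu)$ such that
\begin{equation}\label{eq:tail}
\mu(\RR^d\setminus O)\leq\kappa\,\nu(\RR^d\setminus\overline O)\qquad\text{for every open convex set }O\supset K_0 .
\end{equation}
\end{definition}

The condition holds if $\mu(K_0)=1$. It also holds if $\mu$ is absolutely continuous and $\mu\leq\kappa\nu$ outside $K_0$. This covers the Gaussian and lognormal examples of the introduction, for which $d\mu/d\nu$ is arbitrarily small outside large compact subsets of the state space.

\begin{theorem}[Locality in time]\label{thm:main}
Let the kernels satisfy Assumption~\ref{ass:q}, let the penalties be as in \eqref{eq:Phi}, and let the prescribed marginals belong to $\Prob_2$. Suppose that one of the following holds:
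\begin{enumerate}[label=\textup{(\Roman*)},nosep]
\item the terminal marginal is free;
\item it is prescribed and $d=1$;
\item it is prescribed, and $(\mu,\nu)$ is irreducible and satisfies the tail condition.
\end{enumerate}
Then $F$ has a unique minimizer $\eta^*$ among admissible chains, and $\eta^*$ is the only admissible chain with $\delta(\eta)=0$.

Moreover, let $\eta^k$ be chains with $\sup_kF(\eta^k)<\infty$ and $\delta(\eta^k)\to0$. Suppose that $\eta^k_0\to\mu$ in $\Wcal_2$ and, in cases \textup{(II)} and \textup{(III)}, that $\eta_n^k\to\nu$ in $\Wcal_2$. Then:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item the laws of the martingales of $\eta^k$ converge in $\Wcal_1$ to the law of the martingale of $\eta^*$;
\item in cases \textup{(II)} and \textup{(III)}, they converge in $\Wcal_2$, and $F(\eta^k)\to F(\eta^*)$.
\end{enumerate}
Finally, in cases \textup{(I)} and \textup{(III)}, the $i$-th optimal transition is a $q^i_x$-Bass martingale for every $i$. In case \textup{(I)}, almost all of its conditional laws have convex support $\RR^d$.
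\end{theorem}

The proof uses two further lemmas. The first expresses the local gaps through dual potentials and is proved in the appendix. For a martingale $X$, we write $P_i:=\Law(X_i\mid X_{i-1})$, viewed as a random measure.

\begin{lemma}[Local dual potentials]\label{lem:dual}
Let $X$ be the martingale of a chain $\eta$, and let $\varepsilon>0$. For $1\leq i<n$, there are $f_i\in\Gcal_i$ and $U_{i+1}\in\Ucal$ such that $V_i:=f_i+S_{i+1}U_{i+1}$ satisfies
\begin{equation}\label{eq:dual}
\EE\,e_i(V_i,P_i)+\EE\,e_{i+1}(U_{i+1},P_{i+1})+\Big(\Phi_i(\eta_i)-\int f_i\,d\eta_i\Big)\leq\delta_i(\eta)+\varepsilon .
\end{equation}
If the date $n$ is free, the same holds for $i=n$, with $V_n:=\frac12|\cdot|^2+f_n$ and without the second term. Furthermore, $\inf_{U\in\Ucal}\EE\,e_i(U,P_i)=0$ for every $i$.
\end{lemma}

\begin{lemma}[Integrability]\label{lem:integrable}
Assume \eqref{eq:tail}, and let $\phi\geq0$ be l.s.c.\ and convex, with $K_0\subset\interior\dom\phi$. Suppose that $X_0\sim\mu$, $X_n\sim\nu$ and $\EE[\phi(X_n)\mid X_0]\leq\phi(X_0)+R$ for an integrable $R\geq0$. Then $\phi\in L^1(\nu)$.
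\end{lemma}

\begin{proof}
Let $b$ bound $\phi$ on a neighbourhood of $K_0$. For $s\geq b$, apply \eqref{eq:tail} to $O=\interior\{\phi\leq s\}$. This gives $\mu(\phi>s)\leq\kappa\,\nu(\phi>s)$. Together with Jensen's inequality, we obtain for every $t>0$
\[
\EE[\phi(X_n)\wedge t]\leq\EE[\phi(X_0)\wedge t]+\EE R\leq b+\kappa\,\EE[\phi(X_n)\wedge t]+\EE R .
\]
Since $\kappa<1$, the claim follows by letting $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A minimizing sequence of admissible chains satisfies the hypotheses on $(\eta^k)$. So does the constant sequence given by an admissible chain with $\delta(\eta)=0$. For the first claim and for (i), it is therefore enough to show that any such sequence has a subsequence whose martingales converge to the martingale of a minimizer, and that this minimizer is unique. We pass to subsequences without relabelling.

\medskip\noindent\emph{Step 1: the limit process.}
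Let $X^k$ be the martingale of $\eta^k$, with transition laws $P^k_i$. We realize it as $X_i^k=\nabla v_{P_i^k}(Z_i^k)$, where $Z_i^k$ has law $q^i_{X^k_{i-1}}$ given the past. For each $i<n$, we also take a second sample $(\widehat Z_i^k,\widehat X_i^k,\widehat P^k_{i+1})$ from the conditional law of $(Z_i^k,X_i^k,P_{i+1}^k)$ given $X^k_{i-1}$. It is conditionally independent of all other variables.

Let $f_i^k$, $U_{i+1}^k$ and $V_i^k$ be given by Lemma~\ref{lem:dual} with $\varepsilon=1/k$. If the date $n$ is not free, set $f_n^k=0$. We may assume that $f^k_i\to f_i\in\Gcal_i$.

All the random variables above, together with the second moments of the random measures, are jointly tight. By Skorokhod's representation, we may assume that they converge almost surely, and we denote the limits by dropping the index $k$. In particular, $P_i^k\wto P_i$ almost surely. By \eqref{eq:dual}, we may also assume that all slacks and pathwise slacks of $U_i^k$ and $V_i^k$ tend to zero almost surely, for both samples. Testing against bounded continuous functions gives
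\begin{equation}\label{eq:limitlaws}
\Law(X_i\mid X_0,\dots,X_{i-1},P_1,\dots,P_i)=P_i,\qquad\Law(\widehat X_i\mid P_i,P_{i+1})=P_i .
\end{equation}
The means of $P_i$ and $\widehat P_{i+1}$ are $X_{i-1}$ and $\widehat X_i$. Hence $\eta_i:=\Law(X_i)$ defines an admissible chain. By \eqref{eq:dual}, it satisfies $\Phi_i(\eta_i)=\int f_i\,d\eta_i$.

Let $W^k$ stand for either $U_i^k$ or $V_i^k$, and set $\ell_k:=\ell_{W^k,X^k_{i-1}}$. We claim that, almost surely,
\begin{equation}\label{eq:frames}
(W^k)^{**}-\ell_k\eto\psi_{P_i}\qquad\text{and}\qquad(W^k-\ell_k)(X_i^k)\to\psi_{P_i}(X_i)<\infty .
\end{equation}
The first statement is Lemma~\ref{lem:stability}. As the pathwise slack vanishes, the second sequence converges to $X_i\cdot Z_i-v_{P_i}(Z_i)\leq\psi_{P_i}(X_i)$. The reverse inequality follows from the epi-convergence. Note that $W^k$ is deterministic, whereas $\ell_k$ is random and could be unbounded.

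\medskip\noindent\emph{Step 2: a common potential propagates backwards.}
Let $1\leq i<n$, and let $\Omega'$ be an event of positive probability. Let $\psi_{i+1}$ be a deterministic proper l.s.c.\ convex function with $D:=\interior\dom\psi_{i+1}\neq\emptyset$, and suppose that $\psi_{P_{i+1}}\simeq\psi_{i+1}$ almost surely on $\Omega'$. Set $G:=f_i+S_{i+1}\psi_{i+1}$. We show that there is a deterministic proper l.s.c.\ convex function $\psi_i$ such that
\begin{equation}\label{eq:backward}
\psi_i\leq G\ \text{ on }\RR^d,\qquad\psi_i(X_i)=G(X_i)\ \text{ and }\ \psi_{P_i}\simeq\psi_i\ \text{ a.s.\ on }\Omega'.
\end{equation}
By \eqref{eq:stay}, we then have $\dom\psi_i\supset\dom\psi_{i+1}$, so that the step can be iterated.

Apply \eqref{eq:frames} at one sample point of $\Omega'$. After subtracting the same deterministic affine functions from $U^k_{i+1}$ and $V_i^k$, which does not change the slacks, we may assume that $(U^k_{i+1})^{**}\eto\psi_{i+1}$. This convergence is locally uniform on $D$. Consequently $(U^k_{i+1})^{**}\geq-C(1+|\cdot|)$. By Lemma~\ref{lem:slack} and \eqref{eq:stay}, the functions $V_i^k$ are locally uniformly bounded above on $D$.

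Almost surely on $\Omega'$, we have $X_i\in D$ by Lemma~\ref{lem:potential}. Since the slack of $U^k_{i+1}$ vanishes, \ref{E1} gives
\begin{equation}\label{eq:liminfV}
\liminf_kV_i^k(X_i^k)\geq f_i(X_i)+\int\psi_{i+1}\,dP_{i+1}-H_{i+1}(P_{i+1})=G(X_i)\in\RR .
\end{equation}
Consider the affine functions $\ell_k\leq V_i^k$ in \eqref{eq:frames}. They are bounded above near $X_i$. They are bounded below at $X_i^k$, by \eqref{eq:frames} and \eqref{eq:liminfV}. By \ref{E2}, they are bounded.

Using this at one sample point, we obtain a deterministic subsequence along which $(V_i^k)^{**}$ epi-converges to a proper function $\psi_i$. At almost every point of $\Omega'$, we can then take a convergent subsequence of $(\ell_k)$. By \eqref{eq:frames} and \eqref{eq:liminfV}, it follows that $\psi_{P_i}\simeq\psi_i$ and $\psi_i(X_i)\geq G(X_i)$.

It remains to prove $\psi_i\leq G$. If $p$ is finitely supported in $D$, then
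\[
\psi_i(\bar p)\leq\liminf_kV_i^k(\bar p)\leq f_i(\bar p)+\int\psi_{i+1}\,dp-H_{i+1}(p).
\]
Now let $Y\sim p\in\Prob_2$ with $\EE\,\psi_{i+1}(Y)<\infty$. Approximate $Y$ in $L^2$ by $(1-t)\EE[Y\mid\mathcal H]+tx_0$, where $\mathcal H$ is a finite $\sigma$-algebra, $x_0\in D$ and $t\downarrow0$. These variables take finitely many values in $D$. Jensen's inequality and the lower semicontinuity of $\psi_i$ extend the bound on $\psi_i(\bar p)$ to $p$. This proves \eqref{eq:backward}.

\medskip\noindent\emph{Step 3: the convex support is constant in time.}
We show that $\cs(P_i)=\cs(P_{i+1})$ almost surely for $1\leq i<n$. Let $\ell_k$ be the affine functions associated with $V_i^k$ in \eqref{eq:frames}. All bounds in this step are pathwise. By \eqref{eq:stay}, the vanishing of the slack of $U^k_{i+1}$, and \eqref{eq:frames},
\[
\int(V_i^k-\ell_k)\,dP^k_{i+1}\leq\int(U_{i+1}^k-\ell_k)\,dP^k_{i+1}+O(1)=(V_i^k-\ell_k)(X_i^k)+O(1)=O(1).
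\]
By \ref{E1}, $\int\psi_{P_i}\,dP_{i+1}<\infty$, and therefore $\cs(P_{i+1})\subset\cs(P_i)$.

For the reverse inclusion, observe that the definition of $V_i^k$ gives, for all $z\in\RR^d$ and $r\in\Prob_2$,
\begin{equation}\label{eq:swap}
\bar r\cdot z-f_i^k(\bar r)+H_{i+1}(r)-\int(U^k_{i+1}-\ell_k)\,dr\leq(V_i^k-\ell_k)^*(z).
\end{equation}
For $(z,r)=(Z_i^k,P_{i+1}^k)$, the two sides differ by the slack of $U^k_{i+1}$ plus the pathwise slack of $V_i^k$. This difference tends to zero. The same holds for $(\widehat Z_i^k,\widehat P_{i+1}^k)$, with the same $\ell_k$.

Let $r+r'=P_{i+1}+\widehat P_{i+1}$. Transport $r$ and $r'$ along a $\Wcal_1$-optimal coupling of $\frac12(P_{i+1}+\widehat P_{i+1})$ and $\frac12(P^k_{i+1}+\widehat P^k_{i+1})$. We obtain $r_k\wto r$ and $r_k'\wto r'$ with $r_k+r'_k=P^k_{i+1}+\widehat P^k_{i+1}$. Add \eqref{eq:swap} for $(Z_i^k,r_k)$ and $(\widehat Z_i^k,r_k')$, and subtract the two near-equalities. The integrals cancel, and in the limit
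\[
H_{i+1}(r)+H_{i+1}(r')\leq H_{i+1}(P_{i+1})+H_{i+1}(\widehat P_{i+1})+\big(|Z_i-\widehat Z_i|+2\Lip(f_i)\big)|\bar r-X_i| .
\]
Lemma~\ref{lem:exchange} gives $\widehat X_i\in\cs(\widehat P_{i+1})=\cs(P_{i+1})$. By \eqref{eq:limitlaws}, $P_i$ is concentrated on $\cs(P_{i+1})$, which proves the reverse inclusion. Since $X_0$ is the mean of $P_1$, we conclude that
\begin{equation}\label{eq:cell}
X_0\in\ri\dom\psi_{P_n}\qquad\text{and}\qquad X_n\in\dom\psi_{P_n}\qquad\text{almost surely}.
\end{equation}

\medskip\noindent\emph{Step 4: a common potential for the last transition.}
In case (I), let $I:=\RR^d$. In case (III), let $I:=\interior\cs(\nu)$, so that $\mu(I)=1$ by \eqref{eq:tail}. In case (II), let $I$ be any connected component of the open set $\{c>0\}$, where $c(t):=\int(y-t)^+\,d(\nu-\mu)(y)$. Every martingale from $\mu$ to $\nu$ that starts in such a component stays in its closure, and is constant when it starts in $\{c=0\}$; see \cite[Theorem~A.4]{BJ}.

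We construct a deterministic l.s.c.\ convex function $\psi_n$, finite on $I$, such that
\begin{equation}\label{eq:last}
\psi_{P_n}\simeq\psi_n\qquad\text{almost surely on }\{X_0\in I\}.
\end{equation}

In case (I), the functions $V_n^k$ converge locally uniformly to $V_n:=\frac12|\cdot|^2+f_n$. By \eqref{eq:frames} and \ref{E2}, the associated affine functions are bounded. As in Step~2, an epi-limit $\psi_n$ of $(V_n^k)^{**}$ satisfies \eqref{eq:last}, and moreover
\begin{equation}\label{eq:contact}
\psi_n\leq V_n,\qquad\psi_n(X_n)=V_n(X_n)\quad\text{almost surely}.
\end{equation}

In cases (II) and (III), set $\chi_k:=(U_n^k)^{**}$ and let $\ell_k\leq\chi_k$ be as in \eqref{eq:frames}. Subtracting affine functions, we may assume that $\chi_k\geq0=\chi_k(x_0)$ for a fixed $x_0\in I$, chosen in $K_0$ in case (III). It suffices to prove that $(\chi_k)$ is locally bounded on $I$. Indeed, on $\{X_0\in I\}$ the functions $\ell_k$ are then bounded above near $X_0$. By \eqref{eq:cell}, they are bounded below along a recovery sequence for $X_0$. Hence they are bounded by \ref{E2}, and any epi-limit $\psi_n$ of $(\chi_k)$ satisfies \eqref{eq:last}.

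\smallskip\emph{Case (II).} Let $t\in I$, and suppose that $t\notin\interior\cs(P_n)$ almost surely. Then \eqref{eq:cell} implies
\[
(X_n-t)^+=(X_0-t)^++\mathbf 1_{\{X_0>t\}}(X_n-X_0),
\]
so that $c(t)=0$, a contradiction. Hence there is a sample point at which \eqref{eq:frames} holds and $t\in\interior\dom\psi_{P_n}$. At this point, $\chi_k-\ell_k$ is uniformly bounded near $t$. The deterministic measures $\chi_k''$ therefore have bounded mass near every $t\in I$, and $(\chi_k)$ is locally bounded on $I$.

\smallskip\emph{Case (III).} Let $K\subset I$ be compact and convex, with $K_0\subset\interior K$. Suppose that $\lambda_k:=\max_K\chi_k\to\infty$ along a subsequence. We may assume that $\chi_k/\lambda_k\eto\phi$. The function $\phi$ is l.s.c., convex and nonnegative, with $\phi(x_0)=0$ and $\phi\leq1$ on $K$. The convergence is locally uniform on $O:=\interior\dom\phi\supset K_0$. Let $\xi$ be a Borel selection of $\partial\phi$ on $O$, and set
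\[
B(x,y):=\phi(y)-\phi(x)-\xi(x)\cdot(y-x)\geq0 .
\]

Fix a sample point with $X_0\in O$. By \eqref{eq:cell}, we can write $X_0=\tau X_n+(1-\tau)y'$ with $\tau\in(0,1)$ and $y'\in\dom\psi_{P_n}$. Let $y_k\to X_n$ and $y_k'\to y'$ be recovery sequences for $\chi_k-\ell_k$, and set $x_k:=\tau y_k+(1-\tau)y_k'$. Then
\[
\tau\chi_k(y_k)+(1-\tau)\chi_k(y_k')=\ell_k(x_k)+O(1)\leq\chi_k(x_k)+O(1).
\]
Dividing by $\lambda_k$ gives $\tau\phi(X_n)+(1-\tau)\phi(y')\leq\phi(X_0)$. Hence $B(X_0,X_n)=0$, and in particular $X_n\in\overline O$. Together with \eqref{eq:tail}, this yields
\[
\nu(\RR^d\setminus\overline O)\leq\mu(\RR^d\setminus O)\leq\kappa\,\nu(\RR^d\setminus\overline O),
\]
so that $\mu(O)=1$. Thus $\EE[\phi(X_n)\mid X_0]=\phi(X_0)$, and Lemma~\ref{lem:integrable} gives $\int\phi\,d\nu=\int\phi\,d\mu<\infty$. Consequently, $B=0$ almost surely under \emph{every} $\pi\in\Mart(\mu,\nu)$.

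On $O\times\dom\phi$, the function $B$ depends continuously on $(x,\phi(x),\xi(x))$ and $(y,\phi(y))$. Hence $\{B>0\}$ is there a countable union of Borel rectangles. By irreducibility, each of them is $\mu\otimes\nu$-null. For some $x$, the closed convex set $\{B(x,\cdot)=0\}$ therefore has full $\nu$-measure and contains $I$. Thus $\phi$ is affine on $I$. Since $\phi\geq0=\phi(x_0)$, it vanishes on $I$. It follows that $\chi_k/\lambda_k\to0$ uniformly on $K$, which contradicts the definition of $\lambda_k$.

\medskip\noindent\emph{Step 5: verification.}
Starting from \eqref{eq:last} and applying Step~2 with $\Omega'=\{X_0\in I\}$, we obtain $\psi_n,\dots,\psi_1$. By Lemma~\ref{lem:potential}, on $\Omega'$ the law $P_i$ is the unique minimizer in the definition of $S_i\psi_i(X_{i-1})$. Hence $P_i$ is a function of $X_{i-1}$, and $X$ is a Markov martingale with transition laws $P_i$. In case (II), we use here that $X_{i-1}\in I$ on $\Omega'$ for each component $I$, by Lemma~\ref{lem:potential}, and that $X$ is constant otherwise.

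Let $X'$ be a square-integrable Markov martingale with $X_0'\sim\mu$ and transition laws $P_i'$. Consider the integrable random variable
\[
R(X'):=\sum_{i=1}^{n-1}f_i(X_i')-\sum_{i=1}^nH_i(P_i').
\]
We have $\int\psi_i\,dP_i'-H_i(P_i')\geq S_i\psi_i(X'_{i-1})$, and $S_i\psi_i\geq\psi_{i-1}-f_{i-1}$ for $i\geq2$ by \eqref{eq:backward}. Both are equalities along $X$. Successive conditioning gives, for $\mu$-almost every $x\in I$,
\begin{equation}\label{eq:verification}
\EE[\psi_n(X_n')+R(X')\mid X_0'=x]\geq S_1\psi_1(x)=\EE[\psi_n(X_n)+R(X)\mid X_0=x].
\end{equation}
These expectations are well defined because each $\psi_i$ has an affine minorant, and the right-hand side is finite. By the uniqueness in Lemma~\ref{lem:potential} and induction over the dates, equality forces $X'$ and $X$ to have the same conditional law. Choosing $X'$ constant in time shows that, on $\Omega'$,
\begin{equation}\label{eq:finitegap}
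0\leq\EE[\psi_n(X_n)\mid X_0]-\psi_n(X_0)\leq C\big(1+\EE[|X_n|^2\mid X_0]\big).
\end{equation}

Now let $X'$ be the martingale of an admissible chain $\eta'$, and set
\[
\mathcal L(X'):=\EE\big[\tfrac12|X_n'|^2+f_n(X_n')+R(X')\big]-\tfrac12m_2(\mu)
=\sum_{i=1}^n\EE\big[\tfrac12\Wcal_2^2(P_i',q^i_{X'_{i-1}})+f_i(X_i')\big].
\]
We claim that $\mathcal L(X')\geq\mathcal L(X)$, with equality only if $X'$ and $X$ have the same law.

In case (I), this follows by integrating \eqref{eq:verification} and using \eqref{eq:contact}. In case (III), \eqref{eq:finitegap} and Lemma~\ref{lem:integrable} give $\psi_n\in L^1(\nu)$. The terms involving $\psi_n$ thus cancel when \eqref{eq:verification} is integrated. In case (II), Taylor's formula for a l.s.c.\ convex function on $\overline I$ and Tonelli's theorem give
\[
\int_I\big(\EE[\psi_n(X_n')\mid X_0'=x]-\psi_n(x)\big)\,\mu(dx)=\int_Ic(t)\,\psi_n''(dt).
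\]
The right-hand side is the same for $X$ and $X'$, and it is finite by \eqref{eq:finitegap}. We subtract $\psi_n(x)$ from both sides of \eqref{eq:verification}, integrate over $I$, cancel this term and sum over the components. This proves the claim in all cases.

Since $\Phi_i(\eta_i)=\int f_i\,d\eta_i$, we obtain
\[
F(\eta')\geq\mathcal L(X')\geq\mathcal L(X)\geq F(\eta).
\]
The choice $\eta'=\eta$ shows that $X$ is the martingale of $\eta$, and the equality case shows that $\eta=\eta^*$ is the unique minimizer. As the second moments are bounded, (i) follows.

In cases (II) and (III), the variables $|X_n^k|^2$ are uniformly integrable. By Jensen's inequality, so are $|X_i^k|^2$ and $m_2(P_i^k)$. This gives convergence in $\Wcal_2$ and $\EE H_i(P_i^k)\to\EE H_i(P_i)$, which proves (ii).

Finally, $\psi_{P_i}\simeq\psi_i$ means that $v_{P_i}=\psi_i^*(a+\cdot)$ up to a constant, for a vector $a$ that can be chosen measurably in $X_{i-1}$. Hence the transitions are $q_x^i$-Bass martingales in cases (I) and (III). In case (I), every $\psi_i$ is finite on $\RR^d$, so that $\cs(P_i)=\RR^d$.
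\end{proof}

\section{Numerical methods}\label{sec:numerics}

We now apply Theorem~\ref{thm:main} to the procedure of \cite[Remark~4.9]{Ma2}. The marginals are not restricted to a fixed grid, and the local problems need only be solved approximately.

\begin{algorithm}[H]
\caption{Odd--even calibration}\label{alg:oddeven}
Choose an admissible chain $\eta^0$ and tolerances $\varepsilon_k\geq0$ with $\varepsilon_k\to0$. For $k\geq1$:
\begin{enumerate}[label=(\roman*),nosep]
\item For all free dates $i$ with the parity of $k$, minimize in parallel over $\zeta$ the function
\[
WT_i(\eta^{k-1}_{i-1},\zeta)+\Phi_i(\zeta)+WT_{i+1}(\zeta,\eta^{k-1}_{i+1}),
\]
where the last term is omitted if $i=n$.
\item Let $\eta_i^k$ be approximate minimizers that are no worse than $\eta_i^{k-1}$ and whose errors sum to at most $\varepsilon_k$. Leave the other marginals unchanged.
\end{enumerate}
\end{algorithm}

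\begin{theorem}[Convergence of Algorithm~\ref{alg:oddeven}]\label{thm:algorithm}
Under the assumptions of Theorem~\ref{thm:main}, conclusions \textup{(i)} and \textup{(ii)} of that theorem hold for the iterates of Algorithm~\ref{alg:oddeven}, for every admissible starting chain.

Moreover, fix the kernels and penalties, and let $\mathcal K$ be a $\Wcal_2$-compact set of pairs $(\mu,\nu)$, each satisfying \textup{(II)} or \textup{(III)}. If the updates are exact, then $F(\eta^k)-\min F\to0$ uniformly over $\mathcal K$ and over the starting chains.
\end{theorem}

\begin{proof}
The sequence $F(\eta^k)$ is nonincreasing and bounded below. The dates updated at the same stage are not adjacent, so their contributions to $F$ are separate. The local gaps of $\eta^k$ at the dates just updated sum to at most $\varepsilon_k$. Those at the other free dates sum to at most $F(\eta^k)-F(\eta^{k+1})+\varepsilon_{k+1}$. Therefore
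\begin{equation}\label{eq:descent}
\delta(\eta^k)\leq F(\eta^k)-F(\eta^{k+1})+\varepsilon_k+\varepsilon_{k+1}\longrightarrow0,
\end{equation}
and Theorem~\ref{thm:main} applies.

For the second claim, note that $|F|$ is bounded by a constant $C$ on chains with endpoints in $\mathcal K$. For every $\varepsilon>0$, there is $\theta>0$ such that, for these chains, $\delta(\eta)\leq\theta$ implies $F(\eta)-\min F\leq\varepsilon$. Otherwise, there would be a sequence of chains with convergent endpoints, vanishing local gaps and global gaps larger than $\varepsilon$. By Theorem~\ref{thm:main}(ii), these chains and the minimizers with the same endpoints would have the same limiting value, a contradiction. By \eqref{eq:descent}, the accuracy $\varepsilon$ is reached after at most $1+2C/\theta$ stages.
\end{proof}

In case (I), we claim convergence of the model, and hence of the prices of all Lipschitz path-dependent payoffs, but not of the values $F(\eta^k)$.

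We next turn to exact calibration. Let $g_1,\dots,g_N$ be Lipschitz payoffs, such as calls, puts, basket or spread options, maturing at free dates $i_1,\dots,i_N$. Let $\Gamma(\eta):=(\int g_h\,d\eta_{i_h})_{h=1}^N$ be the vector of their prices. The quotes are described by a product $Q\subset\RR^N$ of compact intervals, which may reduce to points.

\begin{corollary}[Exact calibration]\label{cor:exact}
Let Assumption~\ref{ass:q} and one of \textup{(I)--(III)} hold. Suppose that $Q$ meets the relative interior of $\{\Gamma(\eta):\eta\text{ admissible}\}$. Run Algorithm~\ref{alg:oddeven} with total penalty $\Lambda\dist_{\ell^1}(\Gamma(\eta),Q)$. For all sufficiently large $\Lambda$, its limit is the unique minimizer of $\sum_iWT_i(\eta_{i-1},\eta_i)$ among admissible chains with $\Gamma(\eta)\in Q$.
\end{corollary}

\begin{proof}
The penalty is a sum of terms of the form \eqref{eq:Phi}. Let $J(z)$ be the infimum of $\sum_iWT_i$ subject to $\Gamma(\eta)=z$. The function $J$ is convex and nonnegative, and the polyhedron $Q$ meets $\ri\dom J$. By Fenchel's duality theorem \cite[Theorem~31.1]{Rock}, there is $\lambda\in\RR^N$ with
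\[
J(z)\geq\inf_QJ+\lambda\cdot(z'-z)\qquad\text{for all }z\in\RR^N,\ z'\in Q .
\]
If $\Lambda>\|\lambda\|_\infty$, every chain that violates the quotes satisfies $F(\eta)>\inf_QJ\geq\min F$. The penalized and the constrained problem therefore have the same minimizers.
\end{proof}

The penalty matters. If the quotes are imposed as constraints at every update, the procedure may fail even under the assumptions of Corollary~\ref{cor:exact}.

\begin{example}[Hard constraints]
Let $d=1$, $n=2$ and $\mu=\delta_0$, with a free terminal marginal. Let $c_i$ and $p_i$ be the prices at date $i$ of $(x-1)^+$ and $(-1-x)^+$. Impose $c_1+p_1=2$ and $c_2+2p_2=3$, and start from $\eta_1=\eta_2=\frac12(\delta_{-3}+\delta_3)$, for which all four prices equal one. Perturbing this centred two-point law produces all values of $(c_1,p_1)=(c_2,p_2)$ near $(1,1)$, so the interiority condition holds.

The convex order requires $c_1\leq c_2$ and $p_1\leq p_2$. Hence no update of a single marginal that respects the constraints can change any of the four prices. On the other hand, the optimal transition laws have convex support $\RR$, by Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}. The optimizer thus satisfies $c_2>c_1$, and the iterates do not converge to it.
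\end{example}

\section{Further extensions and applications}\label{sec:extensions}

\paragraph{Arbitrary feasible constraints.}
Consider any consistent collection of quotes and fully prescribed marginals in $\Prob_2$, including the initial one. Penalize the quotes as in Corollary~\ref{cor:exact}, and penalize each prescribed marginal $\nu_i$, $i\geq1$, by $\Lambda\Wcal_1(\eta_i,\nu_i)$. This places us in case (I), so the algorithm converges to a chain $\eta^\Lambda$ for every $\Lambda$. The penalized cost of $\eta^\Lambda$ is at most the constrained optimal value. Its violations are therefore $O(1/\Lambda)$ and its second moments are bounded. By Lemma~\ref{lem:WT}, every limit point as $\Lambda\to\infty$ solves the constrained problem. No irreducibility or interiority is needed for this double limit.

\paragraph{Applications to the martingale Benamou--Brenier problem.}
A square-integrable martingale $dM_r=\sigma_r\,dB_r$ is a \emph{stretched Brownian motion on $[s,t]$} if it minimizes
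\begin{equation}\label{eq:MBB}
\frac12\,\EE\int_s^t\|\sigma_r-I_d\|_{\mathrm{HS}}^2\,dr
\end{equation}
among all such martingales, on any filtered space, with the same marginals at times $s$ and $t$. By \cite[Theorem~2.2]{BBHK}, the minimum is attained and equals the value $WT^{s,t}$ of \eqref{eq:WT} for $q_x=\mathcal N(x,(t-s)I_d)$.

Optimizers can be concatenated, so optimality passes to subintervals. Fix a partition of $[0,1]$, with Brownian kernels, prescribed endpoints and no penalties. The same argument gives $\min F=WT^{0,1}(\mu,\nu)$. If $M$ is optimal on every union of two adjacent intervals, then its marginals form a chain with $\delta(\eta)=0$, and $F(\eta)$ equals the cost of $M$ on $[0,1]$. Applying Theorem~\ref{thm:main} to a sufficiently fine partition gives the following result.

\begin{corollary}\label{cor:sbm}
Let $(M_r)_{r\in[0,1]}$ be a martingale as above, with $M_0\sim\mu$ and $M_1\sim\nu$. Assume that $d=1$, or that $(\mu,\nu)$ is irreducible and satisfies the tail condition. If every time has a neighbourhood in $[0,1]$ on which $M$ is a stretched Brownian motion, then $M$ is a stretched Brownian motion on $[0,1]$.
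\end{corollary}

\paragraph{Failure of locality without the tail condition.}
Irreducibility alone is not sufficient, already in the plane.

\begin{theorem}\label{thm:counter}
There is a square-integrable martingale $(M_r)_{r\in[0,1]}$ in $\RR^2$, with irreducible endpoint marginals, that is a stretched Brownian motion on every interval $[s,t]\subsetneq[0,1]$, but not on $[0,1]$. In particular, for every partition of $[0,1]$ into $n\geq3$ intervals, its marginals form a non-optimal fixed point of Algorithm~\ref{alg:oddeven} with Brownian kernels and prescribed endpoints.
\end{theorem}

The martingale moves along the edges of nested triangles. On the $j$-th triangle, it travels from the midpoint of an edge to an endpoint with a very small probability. Its crossings of the midpoint occur mostly near time $0$, while its variance is accumulated mostly near time $1$. We show that a competitor can leave the edges only if the time interval contains both ends.

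\begin{proof}
\emph{Step 1: construction.}
Let $\omega_1,\omega_2,\omega_3\in\RR^2$ be the cube roots of unity. For $j\geq0$, set
\[
r_j:=(-2)^j(j+1),\qquad w_j:=\tfrac78\,8^{-j},\qquad\epsilon_j:=e^{-8}8^j/j!\in(0,1).
\]
Let $T_j$ be the closed triangle with vertices $r_j\omega_l$, and let $N_j(x):=\max_l(-2\omega_l\cdot x/r_j)$ be its gauge. With $\theta_j:=j/(j+1)$, we have $|x|\leq|r_j|N_j(x)\leq2|x|$ and, for $j\geq1$,
\begin{equation}\label{eq:gauge}
N_j\leq\theta_j\ \text{ on }T_{j-1},\qquad N_{j-1}\leq8N_j,\qquad\Lip(N_j)\leq1 .
\end{equation}

Choose the level $j$ with probability $w_j$, and one of the three edges of $T_j$ uniformly. Parametrize this edge affinely by $\xi\in[-1,1]$. Let $\beta$ be the component along the edge of an independent planar Brownian motion $B$. We let $M_r$ be the point of the edge with coordinate
\[
\xi_r:=\EE\big[\operatorname{sgn}(\beta_1)\mathbf 1_{\{|\beta_1|>L_j\}}\,\big|\,\beta_r\big],\qquad\text{where }\PP(|\beta_1|>L_j)=\epsilon_j .
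\]
Since $\sum_jw_jr_j^2<\infty$, the martingale $M$ is square-integrable. Write $\eta_r:=\Law(M_r)$, $\mu:=\eta_0$ and $\nu:=\eta_1$. For $r<1$, the coordinate $\xi_r\in(-1,1)$ is an odd, strictly increasing function of $\beta_r$. Conditionally on the level $j$, we have, for $s,t\in(0,1)$,
\begin{equation}\label{eq:early-late}
\EE\,\xi_t^2\leq\epsilon_j^{2/(1+t)},\qquad\EE|\xi_1|-\EE|\xi_s|\leq C_s\,\epsilon_j^{1+s}.
\end{equation}
The first bound is the hypercontractive inequality $\|\xi_t\|_2\leq\|\xi_1\|_{1+t}$ of \cite{Nelson}. In the second, the left-hand side equals
\[
2\PP(|\beta_1|>L_j,\ \beta_s\beta_1<0)\leq2\PP(|\beta_1-\beta_s|>L_j)\leq4e^{-L_j^2/(2(1-s))}.
\]
The bound follows because $\log(1/\epsilon_j)\sim L_j^2/2$ and $1/(1-s)>1+s$.

\medskip\noindent\emph{Step 2: on a proper subinterval, all competitors stay on the edges.}
Set $\Lambda_j:=16^j(j+1)!$ and consider the convex functions
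\[
G_j:=\Lambda_j\big(N_j-\theta_j+(N_j-1)^+\big),\qquad\phi_J:=\max_{j\leq J}G_j\geq0 .
\]
Let $j\geq1$. By \eqref{eq:gauge}, we have $G_j\leq0$ on $T_{j-1}$, and
\begin{equation}\label{eq:dominate}
G_{j-1}\leq\Lambda_jN_j/(j+1)\leq G_j\qquad\text{on }\{N_j\geq1\}.
\end{equation}
Hence $\phi_J=G_j$ is constant on $\partial T_j$ for $j\leq J$, and $\phi_J=G_J$ outside $T_J$. We construct convex functions $\widetilde\phi_J\geq\phi_J$, of at most quadratic growth and equal to $\phi_J$ on $T_J$, such that
\begin{equation}\label{eq:lock}
\int\widetilde\phi_J\,d(\eta_t-\eta_s)\longrightarrow0\qquad\text{as }J\to\infty .
\end{equation}
Only the levels $j>J$ contribute to this nonnegative integral.

If $s>0$, take $\widetilde\phi_J:=\phi_J$. On an edge of $T_j$, the function $N_J$ is constant if $j-J$ is even, and equals $|r_j/r_J|(\frac12+\frac32|\xi|)$ if $j-J$ is odd. By \eqref{eq:early-late}, the integral is at most
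\[
C_s\sum_{j>J}3w_j\Lambda_J|r_j|\,\epsilon_j^{1+s}\leq\sum_{j>J}C^j(j!)^{-s}\longrightarrow0 .
\]

If $s=0$ and $t<1$, take $\widetilde\phi_J:=\max\{\phi_J,(J+2)\Lambda_{J+1}\dist(\cdot,T_J)^2\}$. On $\{N_{J+1}\geq1\}$, \eqref{eq:gauge} gives $\dist(\cdot,T_J)\geq N_{J+1}/(J+2)$. By \eqref{eq:dominate}, the second term of the maximum is the larger one there. The gradient of $\dist(\cdot,T_J)^2$ is $2$-Lipschitz. By \eqref{eq:early-late}, the integral is thus at most
\[
(J+2)\Lambda_{J+1}\sum_{j>J}w_jr_j^2\,\epsilon_j^{2/(1+t)}\leq\sum_{j>J}C^j(j!)^{1-2/(1+t)}\longrightarrow0 .
\]
This proves \eqref{eq:lock}.

Let $\pi\in\Mart(\eta_s,\eta_t)$. Write an edge of $T_j$ as $E=T_j\cap\{\lambda=1\}$, where $\lambda$ is one of the three linear forms defining $N_j$. The affine function $\ell_E:=\Lambda_j(1-\theta_j+\frac32(\lambda-1))$ satisfies $\ell_E\leq G_j$, with equality exactly on $E$. For $J\geq j$, we have $G_j\leq\widetilde\phi_J$, with equality on $E$. Hence
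\[
0\leq\int_{E\times\RR^2}(G_j-\ell_E)(y)\,\pi(dx,dy)\leq\int_E\Big(\int\widetilde\phi_J\,d\pi_x-\widetilde\phi_J(x)\Big)\eta_s(dx)\leq\int\widetilde\phi_J\,d(\eta_t-\eta_s).
\]
By \eqref{eq:lock}, the mass starting in $E$ stays in $E$.

\medskip\noindent\emph{Step 3: optimality on proper subintervals.}
The measure $\eta_s$ does not charge the vertices. By Step~2, the second marginal of the part of $\pi$ starting in $E$ agrees with $\eta_t$ on the relative interior of $E$. Its weights at the two endpoints are then determined by its mass and mean. It is therefore the same as for $M$.

On the edge $E$, we have $M_t=\nabla v(B_t)$ for a convex Lipschitz function $v$. Thus the transition laws $p$ of $M$ from $s$ to $t$ satisfy $\psi_p\simeq v^*$, and $v^*(M_t)=M_t\cdot B_t-v(B_t)$ is integrable. By Lemma~\ref{lem:potential}, these laws maximize $\int_EH(\pi_x)\,\eta_s(dx)$ for the given marginals on $E$. Summing over the edges shows that $\Law(M_s,M_t)$ attains $WT^{s,t}(\eta_s,\eta_t)$.

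Given the past at time $s$, the variable $M_t$ is the gradient of a convex function of $B_t-B_s$. By It\^o's isometry, the cost \eqref{eq:MBB} of $M$ therefore equals $WT^{s,t}(\eta_s,\eta_t)$, and $M$ is a stretched Brownian motion on $[s,t]$.

\medskip\noindent\emph{Step 4: a coercivity estimate on $[0,1]$.}
Let $\chi$ be convex, of at most quadratic growth, with $\chi\geq0=\chi(0)$. Set $h(r):=\frac13\sum_l\chi(r\omega_l)$, and let
\[
a_j:=h(r_j),\qquad b_j:=h(-r_j/2),\qquad g_j:=a_j-b_j .
\]
The numbers $a_j$ and $b_j$ are the averages of $\chi$ over the vertices and over the edge midpoints of $T_j$. Hence $g_j\geq0$ and
\[
\int\chi\,d(\nu-\mu)=\sum_jw_j\epsilon_jg_j=\tfrac78e^{-8}\sum_j\frac{g_j}{j!}.
\]

Let $j\geq1$. The points $r_{j-1}$, $-r_j/2$ and $r_{j+1}$ are the multiples $j$, $j+1$ and $4j+8$ of $(-2)^{j-1}$. Since $h$ is convex and nonnegative, $b_j-a_{j-1}\leq a_{j+1}/(3j+7)$. Similarly, $h(0)=0$ gives $b_{j-1}\leq a_j/4$. Therefore
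\[
a_j\leq g_j+g_{j-1}+\frac{a_j}4+\frac{a_{j+1}}{3j+7},\qquad\text{and so}\qquad
\frac{a_j}{j!}\leq\frac43\,\frac{g_j+g_{j-1}}{j!}+\frac{a_{j+1}}{(j+1)!}.
\]
By the growth condition, $a_j/j!\to0$. Summing over $j\geq m$, we obtain constants $C_m$, independent of $\chi$, such that
\begin{equation}\label{eq:coercive}
\max_{T_m}\chi\leq3a_m\leq C_m\int\chi\,d(\nu-\mu),\qquad m\geq1 .
\end{equation}

\medskip\noindent\emph{Step 5: non-optimality and irreducibility.}
Let $\pi$ attain $WT^{0,1}(\mu,\nu)$. By the last statement of Lemma~\ref{lem:dual}, there are $U_k\in\Ucal$ with $\int e(U_k,\pi_x)\,\mu(dx)\to0$. Normalize $\chi_k:=U_k^{**}$ so that $\chi_k\geq0=\chi_k(0)$. By Lemma~\ref{lem:slack} and \eqref{eq:stay},
\[
\int\chi_k\,d(\nu-\mu)\leq\int\big(e(U_k,\pi_x)+H(\pi_x)+SU_k(x)-\chi_k(x)\big)\mu(dx)\leq C .
\]
The triangles exhaust $\RR^2$. By \eqref{eq:coercive}, a subsequence of $(\chi_k)$ converges locally uniformly to a finite convex function $\psi$.

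The measure $\mu$ is discrete, so Lemma~\ref{lem:stability} applies at each of its atoms $x$. The functions $\ell_{U_k,x}\leq\chi_k$ are bounded, by \ref{E2} applied along a recovery sequence for $x$. Hence $\psi_{\pi_x}\simeq\psi$, so that $\cs(\pi_x)=\RR^2$ and
\[
\pi_x=(\nabla\psi^*)_\#\mathcal N(z_x,I_2)\qquad\text{for some }z_x\in\RR^2 .
\]
The transition laws of $M$ are supported on segments, so $M$ is not optimal on $[0,1]$. The laws $\pi_x$ are mutually equivalent, and hence equivalent to $\nu$. This shows that $(\mu,\nu)$ is irreducible. The statement on Algorithm~\ref{alg:oddeven} follows from the discussion preceding Corollary~\ref{cor:sbm}.
\end{proof}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:WT}
On pairs $\rho\preceq_c\zeta$ in $\Prob_2$, the function $WT$ is convex and l.s.c.\ with respect to $\wto$, and the infimum in \eqref{eq:WT} is uniquely attained. Moreover,
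\[
WT(\rho,\zeta)\leq C(1+m_2(\zeta)),\qquad m_2(\zeta)\leq C\big(1+m_2(\rho)+WT(\rho,\zeta)\big).
\]
\end{lemma}

\begin{proof}
The value $WT(\rho,\zeta)$ is the infimum of $\frac12\EE|X_1-Z|^2$ over the laws of $(X_0,Z,X_1)$ with
\[
X_0\sim\rho,\qquad X_1\sim\zeta,\qquad\Law(Z\mid X_0)=q_{X_0},\qquad\EE[X_1\mid X_0]=X_0 .
\]
Such laws exist by Strassen's theorem. The constraints are linear and are preserved under $\wto$, which gives convexity, lower semicontinuity and attainment. The estimates follow from $\EE|Z|^2\leq C(1+m_2(\rho))$. Uniqueness follows from the strict convexity of $\Wcal_2^2(\cdot,q_x)$, a consequence of Brenier's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Write $U=\frac12|\cdot|^2+u$. The function $U^*-\frac12|\cdot|^2$ has at most linear growth. At every point $y$ where $U^*$ is differentiable, the supremum defining $U^*(y)$ is attained at $\nabla U^*(y)$, and $|\nabla U^*(y)-y|\leq\Lip(u)$. Since $q_x$ is absolutely continuous, the function
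\[
a\longmapsto\int U^*(a+z)\,q_x(dz)-a\cdot x
\]
is convex, coercive and differentiable. Let $a$ be a minimizer, chosen measurably in $x$, and set $\ell(y):=a\cdot y-U^*(a)$. Then $\ell\leq U$ and $(U-\ell)^*=U^*(a+\cdot)-U^*(a)$.

By the first-order condition, the law $p_x$ of $\nabla U^*(a+Z)$ has mean $x$. It follows that $|a|\leq\Lip(u)$, which gives the moment bound. Among laws $p$ with mean $x$, the right-hand side of \eqref{eq:slack} differs from $\int U\,dp-H(p)$ by a constant. It is nonnegative and vanishes for $p=p_x$, which proves \eqref{eq:slack}. The same argument applies to $U^{**}$, which has the same conjugate and agrees with $U$ almost surely under $p_x$. Hence $SU=S(U^{**})$.

Finally, $SU=\frac12|\cdot|^2+Tu$, where
\[
Tu(x):=\inf\big\{\EE\big[\tfrac12|X-Z|^2+u(X)\big]:\ Z\sim q_x,\ \EE X=x\big\}.
\]
Given such a pair, couple $Z$ optimally with $Z'\sim q_{x'}$ and set $X':=X+Z'-Z$. The pair $(X',Z')$ is admissible for $Tu(x')$. Hence $Tu(x')\leq Tu(x)+L\Lip(u)|x-x'|$, and $SU\in\Ucal$.
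\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We use the following minimax theorem \cite{Moreau}. If a real function $A(a,b)$ on a product of convex sets is convex in $a$ and concave in $b$, and each $A(\cdot,b)$ has compact sublevel sets, then $\inf_a\sup_bA=\sup_b\inf_aA$.

Let $U=\frac12|\cdot|^2+u\in\Ucal$, and let $T_i$ be the operator of the previous proof for the kernel $q^i$. Every $\pi\in\Mart(\rho,\zeta)$ satisfies
\begin{equation}\label{eq:identity}
\frac12\int\Wcal_2^2(\pi_x,q_x^i)\,\rho(dx)+\int u\,d\zeta=\int T_iu\,d\rho+\int e_i(U,\pi_x)\,\rho(dx).
\end{equation}
The kernel with zero slack from Lemma~\ref{lem:slack} shows that
\begin{equation}\label{eq:free}
\inf_{\zeta}\Big(WT_i(\rho,\zeta)+\int u\,d\zeta\Big)=\int T_iu\,d\rho .
\end{equation}

Let $i<n$. For $\eta_{i-1}\preceq_c\zeta\preceq_c\zeta'$ in $\Prob_2$, $f\in\Gcal_i$ and $u$ Lipschitz, consider
\[
A:=WT_i(\eta_{i-1},\zeta)+WT_{i+1}(\zeta,\zeta')+\int f\,d\zeta+\int u\,d(\zeta'-\eta_{i+1}).
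\]
This function is affine in $(f,u)$. By Lemma~\ref{lem:WT}, it is convex in $(\zeta,\zeta')$ and has $\Wcal_1$-compact sublevel sets. The supremum over $u$ enforces $\zeta'=\eta_{i+1}$. Applying the minimax theorem, and \eqref{eq:free} twice, we obtain
\begin{multline*}
\inf_\zeta\big(WT_i(\eta_{i-1},\zeta)+\Phi_i(\zeta)+WT_{i+1}(\zeta,\eta_{i+1})\big)\\
=\sup_{f,u}\Big(\int T_i(f+T_{i+1}u)\,d\eta_{i-1}-\int u\,d\eta_{i+1}\Big).
\end{multline*}
Choose an $\varepsilon$-optimal pair $(f_i,u)$ and set $U_{i+1}:=\frac12|\cdot|^2+u$. By \eqref{eq:identity}, the left-hand side of \eqref{eq:dual} is the difference between the primal objective at $\zeta=\eta_i$ and the dual objective at $(f_i,u)$. This proves \eqref{eq:dual}.

The statement for $i=n$ follows in the same way from $A=WT_n(\eta_{n-1},\zeta)+\int f\,d\zeta$. The last statement follows from $A=WT_i(\eta_{i-1},\zeta)+\int u\,d(\zeta-\eta_i)$, and involves only one pair of marginals.
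\end{proof}

\end{document}
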